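\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{The optimal convergence factor for eigenvalue solvers\\
with nonsymmetric or variable preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned solvers for a symmetric positive definite eigenvalue problem $Ax=\lambda Bx$ replace $A^{-1}$ by an approximation $T$. The standard sharp bound for the fixed step size solver assumes only that $\|I-TA\|_A\le\gamma<1$, so that $T$ may be nonsymmetric and may change from step to step. Its convergence factor is $1-(1-\gamma)g$, where $g$ is the relative gap between the two eigenvalues that enclose the Rayleigh quotient. We show that the best asymptotic factor per application of $T$ under this assumption is the smaller number $q$ given by
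\[
\frac{1-q}{1+q}=\frac{1-\gamma}{1+\gamma}\,\sqrt g .
\]
It is attained by a solver with short recurrences that takes $\gamma$ and $g$ as input. The bound holds between any two adjacent eigenvalues, after a start-up phase whose length does not depend on the final accuracy, and it contains a polynomial prefactor. An example with a fixed nonsymmetric $T$ shows that no solver built from linear combinations and products with $TA$ and $TB$ can guarantee a factor below $q$. The bounds are independent of the problem size.
\end{abstract}

\section{Introduction}

Inverse iteration for $Ax=\lambda Bx$ solves a linear system with the matrix $A$ in every step. For large matrices this is often too expensive, and a preconditioner $T\approx A^{-1}$, e.g., one multigrid cycle, is applied instead. The cost of an eigensolver is then naturally measured by the number of applications of $T$.

The basic convergence result concerns the preconditioned gradient iteration with a fixed step size. Its sharp convergence factor is $\sigma=1-(1-\gamma)g$, where $\gamma$ bounds $\|I-TA\|_A$ and $g$ is a relative eigenvalue gap. The bound is due to Knyazev and Neymeyr \cite{KN03,KN09}, and Argentati, Knyazev, Neymeyr, Ovtchinnikov, and Zhou \cite{AKNOZ} give a short proof of it. Following \cite{BDK}, they do not require $T$ to be symmetric. Since the bound concerns a single step, $T$ may also vary. This covers multigrid without post-smoothing as well as inner iterations stopped at a fixed relative accuracy. The bound holds between any two adjacent eigenvalues.

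The factor $\sigma$ is close to one if the gap is small, and several improvements are known. Neymeyr \cite{N12} proves the sharp bound for the optimal step size. For linear systems with variable preconditioning, Knyazev and Lashuk \cite{KL} show that conjugate gradients cannot beat the optimal step size in the worst case. Neymeyr's factor, however, still differs from one only by a quantity of order $(1-\gamma)g$. A difference of order $\sqrt{(1-\gamma)g}$ is observed for LOBPCG \cite{K01}, and acceleration of this kind is proved for the methods of Shao and Chen \cite{SC} and of Shao, Chen, and Bai \cite{SCB}. These proofs need a fixed symmetric positive definite $T$ and an initial vector close to the first eigenvector. The weaker initial condition of \cite{AKSV}, which comes without acceleration, also needs such a $T$. Inner--outer and noisy power methods \cite{AEM,AL,MJ} reduce the number of outer steps to order $1/\sqrt g$. Their analyses ask for an inner accuracy that tightens as the gap closes, which costs at least a logarithmic factor in the number of applications of $T$.

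In this paper we determine the best convergence factor that can be guaranteed under the assumptions of \cite{AKNOZ}. It is the number $q$ in \eqref{e.q}, and $1-q$ is of order $(1-\gamma)\sqrt g$. Thus acceleration with respect to the gap survives for every $\gamma<1$ without a logarithmic loss, whereas acceleration with respect to $1-\gamma$ is impossible. Since $\sigma$ is sharp for the fixed step size iteration, a different solver is needed. Ours uses $\gamma$ and $g$ as parameters and has two phases. The first works from any vector whose Rayleigh quotient lies in the gap, and for $g\le1/2$ its cost is optimal up to an absolute constant. The second attains the factor $q$ itself, up to a polynomial prefactor, once the first has made the error small. To our knowledge, neither the value of the optimal factor nor a matching lower bound has been published before. We claim no improvement for a fixed symmetric positive definite $T$, where the methods mentioned above can be faster.

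Several ingredients are borrowed. The first phase combines Nemirovski's use of the accumulated gradient as a search direction, see \cite{NZ}, with error feedback \cite{QRZ,SCJ} and Temple's inequality. The second modifies the heavy ball method \cite{P64}. Inexact methods of that type go back to \cite{GO}, warm starts for the inner problem are used in \cite{MJ}, and our energy estimate is in the spirit of the control theoretic analyses \cite{LRP,UPS}. In both phases we treat an indefinite form as definite until a computed vector shows otherwise, as in \cite{CDHS}. The example for the lower bound extends Nesterov's tridiagonal example \cite[Section 2.1]{Nes}. The main new ingredients are the recurrence \eqref{e.rec}, its energy identity \eqref{e.id}, and the example that matches it.

\section{Convergence rate bounds}

Let $A$ and $B$ be real symmetric positive definite matrices. As in \cite{AKNOZ}, we work with the form $Bx=\mu Ax$ and maximize $\mu(x)=x^TBx/x^TAx$. The distinct eigenvalues are $\mu_1>\dots>\mu_m>0$, and their multiplicities are arbitrary. The only assumption on the preconditioner is
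\begin{equation}\label{e.T}
s_{\max}\big(I-A^{1/2}TA^{1/2}\big)\le\gamma<1,
\end{equation}
where $s_{\max}$ is the largest singular value. Every application of $T$ may use a different matrix satisfying \eqref{e.T}, which may even depend on the vector to which it is applied.

We fix an index $i<m$ and write
\[
g=1-\frac{\mu_{i+1}}{\mu_i},\qquad
\Delta(x)=\frac{\mu_i-\mu(x)}{\mu(x)-\mu_{i+1}}\quad\text{for }\mu_{i+1}<\mu(x)<\mu_i .
\]
We put $\Delta(x)=\infty$ if $\mu(x)\le\mu_{i+1}$. Theorem 2.1 of \cite{AKNOZ} states that if $\mu_{i+1}<\mu(x)<\mu_i$, then $x'=x+T(Bx/\mu(x)-Ax)$ satisfies either $\mu(x')\ge\mu_i$ or
\begin{equation}\label{e.old}
\Delta(x')\le\sigma^2\Delta(x),\qquad \sigma=1-(1-\gamma)g .
\end{equation}

Our bounds involve the numbers $q$, $\ell$, and $\tau$ defined by
\begin{equation}\label{e.q}
\frac{1-q}{1+q}=\frac{1-\gamma}{1+\gamma}\sqrt g,\qquad
\ell=\left\lceil\frac{\sqrt{1+1/g}}{1-\gamma}\right\rceil,\qquad
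\tau=(1-\gamma)^2g(1-g).
\end{equation}
We have $\gamma<q<\sigma$, because $0<g<1$ and $\frac{1-\sigma}{1+\sigma}<\frac{1-\gamma}{1+\gamma}\,g$.

The solver performs $J$ \emph{averaging cycles} \eqref{e.cyc}, each started from the result of the preceding one, and then $n$ steps of the \emph{momentum iteration} \eqref{e.rec}. It stores a fixed number of vectors and applies $T$ at most $2\ell J+n$ times. Each application is accompanied by a bounded number of inner products and of products with $A$ and $B$.

\begin{theorem}\label{t.up}
Let $\mu_{i+1}<\mu(x)<\mu_i$, and let all preconditioners satisfy \eqref{e.T}. Let $x'$ be obtained from $x$ by $J\ge0$ averaging cycles and $n\ge0$ momentum steps with the parameters $\gamma$ and $g$. Then either $\mu(x')\ge\mu_i$ or both of the following statements hold.
\begin{enumerate}
\item[(a)] $\Delta(x')\le(7/8)^J\Delta(x)$.
\item[(b)] If $n\ge1$ and $J$ is so large that $(7/8)^J\Delta(x)\le(\tau/10)^{11}$, then
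\begin{equation}\label{e.new}
\Delta(x')\le\frac{16\,n^4}{\tau^3}\;q^{2n-2}\,(7/8)^J\Delta(x).
\end{equation}
\end{enumerate}
\end{theorem}

The number $J$ required in (b) does not depend on $n$. If no bound for $\Delta(x)$ is known, one may take $J=\lceil\sqrt n\,\rceil$. Then (b) applies for all large $n$, and the cycles take a vanishing fraction of the work.

To state the converse we need a class of methods; cf.\ \cite{K98}. A \emph{preconditioned eigensolver with $N$ applications} builds the spaces
\begin{equation}\label{e.class}
\mathcal K_0=\spn\{x\},\qquad
\mathcal K_{k+1}=\mathcal K_k+\spn\{Tu_k\},\quad u_k\in A\mathcal K_k+B\mathcal K_k,
\end{equation}
and returns a nonzero $x'\in\mathcal K_N$. The vectors $u_k$ and $x'$ may be selected in any way, even with knowledge of the spectrum. The class contains the gradient iterations, single-vector LOBPCG, the generalized Davidson method, and the solver of Theorem \ref{t.up}.

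\begin{theorem}\label{t.low}
Let $\gamma\in[0,1)$, numbers $\mu_1>\dots>\mu_{i+1}>0$, an integer $N\ge1$, and $\vartheta\in(0,1)$ be given. There exist symmetric positive definite matrices $A$ and $B$ whose largest distinct eigenvalues are these numbers, a fixed matrix $T$ satisfying \eqref{e.T}, and a vector $x$ with $\mu_{i+1}<\mu(x)<\mu_i$ such that every solver \eqref{e.class} with $N$ applications gives
\[
\mu(x')<\mu_i\qquad\text{and}\qquad\Delta(x')\ge\vartheta\,q^{2N}\Delta(x).
\]
The value $\Delta(x)$ can be taken arbitrarily small. The matrix $T$ is nonsymmetric if $\gamma>0$. It can be replaced by symmetric positive definite matrices that satisfy \eqref{e.T} and depend on $u_k$.
\end{theorem}

Now fix $\gamma$, $g$, and $\Delta_0>0$. For $0<\varepsilon<1$ let $N(\varepsilon)$ be the least number of applications with which some solver \eqref{e.class} guarantees that $\mu(x')\ge\mu_i$ or $\Delta(x')\le\varepsilon\Delta(x)$. The guarantee must hold for all problems with the gap $g$, all preconditioners satisfying \eqref{e.T}, and all $x$ with $\mu_{i+1}<\mu(x)<\mu_i$ and $\Delta(x)\le\Delta_0$.

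\begin{corollary}\label{c.N}
As $\varepsilon\to0$,
\[
0\le N(\varepsilon)-\frac{\log(1/\varepsilon)}{2\log(1/q)}=O\big(\log\log(1/\varepsilon)\big),
\]
with a constant that depends only on $\gamma$, $g$, and $\Delta_0$. For $g\le1/2$ and $\varepsilon\le1/2$, the number $N(\varepsilon)$ lies between two positive absolute multiples of $\log(1/\varepsilon)/\big((1-\gamma)\sqrt g\big)$, whatever $\Delta_0$ is.
\end{corollary}

\begin{proof}
Theorem \ref{t.low} with $\vartheta\to1$ gives $\varepsilon\ge q^{2N(\varepsilon)}$. For the upper bound, fix $J$ with $(7/8)^J\Delta_0\le(\tau/10)^{11}$ and take the least $n$ with $q^{2n}\le\varepsilon/\log^5(1/\varepsilon)$. The factor in \eqref{e.new} is then at most $\varepsilon$ for small $\varepsilon$.

For the second statement, Theorem \ref{t.up}(a) gives $N(\varepsilon)\le2\ell\lceil8\log(1/\varepsilon)\rceil$, where $\ell\le3/\big((1-\gamma)\sqrt g\big)$. The lower bound follows from $\log(1/q)=2\operatorname{artanh}\big(\frac{1-\gamma}{1+\gamma}\sqrt g\big)\le4(1-\gamma)\sqrt g$, which holds for $g\le1/2$.
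\end{proof}

For $\gamma=0$, the number $q$ is the Chebyshev factor $(1-\sqrt g)/(1+\sqrt g)$ of the Lanczos method. The proof of Theorem \ref{t.up} uses only that $B$ is positive semidefinite, that $0<\mu_{i+1}<\mu_i$, and that $(\mu_{i+1},\mu_i)$ contains no eigenvalue. This has two consequences. First, $g$ may be replaced by a positive lower bound $\tilde g$ with $(1-\tilde g)\mu_i<\mu(x)$, if $\mu_{i+1}$ is replaced by $(1-\tilde g)\mu_i$ in $\Delta$. Second, if $\mu_m<\mu_{i+1}$ is known, then $B$ may be replaced by $B-\mu_mA$, which turns $g$ into $(\mu_i-\mu_{i+1})/(\mu_i-\mu_m)$. With this $g$, the sharp steepest descent factor of \cite{N12} is given by the formula \eqref{e.q} for $q$ with $g$ in place of $\sqrt g$.

We state both phases for a general $A$ and analyze them for $A=I$. This is justified by the usual substitution: $A^{1/2}x$ for iterates, $A^{-1/2}u$ for arguments of $T$, $A^{-1/2}BA^{-1/2}$ for $B$, and $A^{1/2}TA^{1/2}$ for $T$. It preserves the Rayleigh quotients and the form of both phases, and it turns \eqref{e.T} into
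\begin{equation}\label{e.T1}
\|u-Tu\|\le\gamma\|u\|
\end{equation}
in the Euclidean norm. For a symmetric matrix $M$ we abbreviate $M[y]=(y,My)$.

\section{The case of an arbitrary initial vector: the averaging cycle}

Given $x\ne0$, scale it so that $x^TAx=1$, and set
\begin{gather*}
\kappa=\mu(x),\qquad\beta=g\kappa,\qquad K=B-\kappa A,\qquad L=\beta A-K,\\
\Pi=I-xx^TA,\qquad\phi(z)=2z^TKx-z^TLz .
\end{gather*}
Start with $z_0=s_{-1}=p_{-1}=0$. For $k=0,\dots,\ell-1$ compute
\begin{equation}\label{e.cyc}
\begin{aligned}
r_k&=Kx-Lz_k-\phi(z_k)Ax, &\qquad s_k&=s_{k-1}+r_k,\\
p_k&=p_{k-1}+\Pi T(s_k-Ap_{k-1}), & \mathcal S_k&=\spn\{z_k,\ \Pi Tr_k,\ p_k\}.
\end{aligned}
\end{equation}
If $L$ is not positive definite on $\mathcal S_k$, the cycle stops early. Otherwise $z_{k+1}$ is the maximizer of $\phi$ on $\mathcal S_k$. The result $x'$ is a vector with the largest Rayleigh quotient in the union of the spaces $\spn\{x\}+\mathcal S_k$ that have been formed. In particular, $\mu(x')\ge\mu(x)$.

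The vector $p_k$ follows the sum of the residuals, and its error is carried over to the next step. This keeps the sum small. From now on $A=I$.

\begin{lemma}\label{l.avg}
If the cycle does not stop early, then all $z_k$ and $r_k$ are orthogonal to $x$, the values $\phi(z_k)$ are nonnegative and nondecreasing, and
\[
\|s_{\ell-1}\|^2\le\ell^2\beta\,\phi(z_\ell).
\]
\end{lemma}

\begin{proof}
By induction, $z_k$, $p_k$, and $\mathcal S_k$ lie in $x^\perp$. Since $z_k$ maximizes $\phi$ among its own multiples, $(Kx,z_k)=L[z_k]=\phi(z_k)$. Together with $K[x]=0$ this gives $(r_k,x)=0$. For $d\perp x$ we have
\begin{equation}\label{e.taylor}
\phi(z_k+d)=\phi(z_k)+2(r_k,d)-L[d],\qquad L[d]\le(\kappa+\beta)\|d\|^2 .
\end{equation}
The vector $d_k=\Pi Tr_k$ satisfies $\|r_k-d_k\|\le\gamma\|r_k\|$ by \eqref{e.T1}. Taking $d=d_k/(\kappa+\beta)$ in \eqref{e.taylor} yields
\[
(\kappa+\beta)\big(\phi(z_{k+1})-\phi(z_k)\big)\ge\|r_k\|^2-\|r_k-d_k\|^2\ge(1-\gamma^2)\|r_k\|^2 .
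\]
Since $\phi(z_0)=0$, this proves the claim on the values $\phi(z_k)$, and
\begin{equation}\label{e.a}
a^2:=\sum_{k=0}^{\ell-1}\|r_k\|^2\le\frac{(\kappa+\beta)\,\phi(z_\ell)}{1-\gamma^2}.
\end{equation}

The errors $e_k=s_k-p_k$ obey $e_k=\Pi(I-T)(e_{k-1}+r_k)$ and $e_{-1}=0$. Put $b^2=\sum_{k=0}^{\ell-1}\|e_{k-1}\|^2$. The triangle inequality gives $b\le\gamma(b+a)$, i.e., $b\le\gamma a/(1-\gamma)$. For $k\ge1$ the vector $z_k$ maximizes $\phi$ on $\mathcal S_{k-1}$, so that $r_k\perp p_{k-1}$ by \eqref{e.taylor}. This is trivially true for $k=0$ as well. Hence $(r_k,s_{k-1})=(r_k,e_{k-1})$, and
\[
\|s_{\ell-1}\|^2=\sum_{k=0}^{\ell-1}\big(\|r_k\|^2+2(r_k,e_{k-1})\big)
\le a^2+2ab\le\frac{1+\gamma}{1-\gamma}\,a^2
\le\frac{(\kappa+\beta)\,\phi(z_\ell)}{(1-\gamma)^2}
\]
by \eqref{e.a}. Finally, $\kappa+\beta=(1+1/g)\beta\le(1-\gamma)^2\ell^2\beta$.
\end{proof}

If the Rayleigh quotient gained little during the cycle, then the mean of the vectors $x+z_k$ would be an approximate eigenvector for a value inside the gap. The next proof makes this quantitative.

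\begin{lemma}\label{l.cyc}
If $\mu_{i+1}<\mu(x)<\mu_i$, then the result of one cycle satisfies either $\mu(x')\ge\mu_i$ or $\Delta(x')\le\frac78\Delta(x)$.
\end{lemma}

\begin{proof}
Let $\xi=\mu_i-\kappa$, $\eta=\kappa-\mu_{i+1}$, and $\delta=\xi+\eta=g\mu_i$. Since $\mu_{i+1}=(1-g)\mu_i>(1-g)\kappa$, we have $\eta\le\beta\le\delta$. Let $\rho=\mu(x')-\kappa\ge0$, and assume that $\rho<\xi$. Then
\[
\frac{\Delta(x)}{\Delta(x')}=1+\frac{\delta\rho}{\eta(\xi-\rho)},
\]
so that it suffices to prove
\begin{equation}\label{e.goal}
\eta(\xi-\rho)\le7\delta\rho .
\end{equation}
This is clear if $\rho\ge\beta/7$. An early stop falls under this case, since $L[z]\le0$ with $z\ne0$ means $\mu(z)\ge\kappa+\beta$.

Now let $\rho<\beta/7$. For $0\le k\le\ell$, the definition of $x'$ gives
\[
\phi(z_k)+\beta\|z_k\|^2=K[x+z_k]\le\rho\,(1+\|z_k\|^2).
\]
Thus $0\le\phi(z_k)\le\rho$ and $\|z_k\|^2\le7\rho/(6\beta)$. Let $\bar z$, $\bar r$, and $\bar\phi$ be the means of $z_k$, $r_k$, and $\phi(z_k)$ over $k=0,\dots,\ell-1$. By convexity and Lemma \ref{l.avg},
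\[
0\le\bar\phi\le\rho,\qquad\|\bar z\|^2\le\frac{7\rho}{6\beta},\qquad\|\bar r\|^2\le\beta\rho .
\]
Averaging the definition of $r_k$ gives $K(x+\bar z)=\bar\phi\,x+\bar r+\beta\bar z$.

The matrix $K$ has no eigenvalue in $(-\eta,\xi)$, so that $(K+\eta I)(K-\xi I)$ is positive semidefinite. We evaluate its quadratic form at $x+\bar z$ and use $\bar r,\bar z\perp x$ to obtain
\[
(\eta+\bar\phi)(\xi-\bar\phi)\le\big(\bar r+(\beta+\eta)\bar z,\ \bar r+(\beta-\xi)\bar z\big).
\]
The left-hand side is at least $\eta(\xi-\rho)$. Since $|2\beta+\eta-\xi|\le3\delta$ and $(\beta+\eta)(\beta-\xi)\le2\beta^2$, the right-hand side is at most
\[
\|\bar r\|^2+3\delta\|\bar r\|\|\bar z\|+2\beta^2\|\bar z\|^2
\le\Big(1+3\sqrt{7/6}+7/3\Big)\delta\rho\le7\delta\rho .
\]
This proves \eqref{e.goal}.
\end{proof}

\section{The case of a good initial vector: the momentum iteration}

Given $x\ne0$, set $w_k=x$ for $k\le0$ and $f_k=0$ for $k<0$. Let $\mathcal W_k=\spn\{w_{k-3},\dots,w_k\}$, and let $\kappa_k$ be the largest Rayleigh quotient in $\mathcal W_0\cup\dots\cup\mathcal W_k$. With $\alpha=(1+q)^2/(1+\gamma)^2$, compute for $k=0,\dots,n-1$
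\begin{equation}\label{e.rec}
\begin{aligned}
y_k&=w_k-2\gamma q\,w_{k-1}+\gamma^2q^2w_{k-2},\\
f_k&=q^2f_{k-2}+T\big(By_k/\kappa_k-Ay_k-q^2Af_{k-2}\big),\\
w_{k+1}&=w_k+q^2(w_k-w_{k-1})+\alpha f_k .
\end{aligned}
\end{equation}
The result $x'$ is a vector in $\mathcal W_0\cup\dots\cup\mathcal W_n$ with $\mu(x')=\kappa_n\ge\mu(x)$. The last line of \eqref{e.rec} is a heavy ball step. The residual is evaluated at an extrapolated point, and the approximate solve with $A$ starts from a damped copy of the solution obtained two steps earlier.

\begin{lemma}\label{l.rate}
Let $\mu_{i+1}<\mu(x)<\mu_i$, $\Delta(x)\le(\tau/10)^{11}$, and $n\ge1$. Then either $\mu(x')\ge\mu_i$ or $\Delta(x')\le16\,\tau^{-3}n^4q^{2n-2}\Delta(x)$.
\end{lemma}

For the proof we assume that $A=I$, $\|x\|=1$, and $\kappa_n<\mu_i$. Put
\[
H=I-B/\mu_i,\qquad\theta_k=1-\kappa_k/\mu_i .
\]
The spectrum of $H$ lies in $(-\infty,0]\cup[g,1]$, and $H[x]=\theta_0\ge\theta_1\ge\dots\ge\theta_n>0$.

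The matrix $H$ is indefinite for $i>1$, but it is positive definite on each $\mathcal W_k$, $k\le n$. For $y,f\in\mathcal W_k$ we thus have $0\le H[y-f]\le H[y]-2(Hy,f)+\|f\|^2$. Minimizing over $f$ gives
\begin{equation}\label{e.key}
\|Hy\|^2\le H[y]+\dist(Hy,\mathcal W_k)^2,\qquad y\in\mathcal W_k,\quad 0\le k\le n .
\end{equation}
In the first step, $T$ is applied to a positive multiple of $\theta_0x-Hx$. Since $x,f_0\in\mathcal W_1$, it follows from \eqref{e.T1} that $\dist(Hx,\mathcal W_1)\le\gamma\|Hx-\theta_0x\|\le\gamma\|Hx\|$. Hence \eqref{e.key} implies
\begin{equation}\label{e.init}
(1-\gamma^2)\|Hx\|^2\le\theta_0 .
\end{equation}

We remove the expected decay by setting $W_k=q^{-k}w_k$ and $F_k=q^{-k}f_k$, also for negative $k$. Let $R_k=W_k-\gamma W_{k-1}$ and $Y_k=R_k-\gamma R_{k-1}$, so that $y_k=q^kY_k$. Further, let
\begin{gather*}
E_k=HY_k+F_k,\qquad U_k=HY_k+F_{k-2},\qquad D_k=F_k+H(R_k-\gamma R_{k+1}),\\
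P_k=\frac{\theta_k}{1-\theta_k}\,(Y_k-HY_k).
\end{gather*}
The vector $P_k$ accounts for the use of $\kappa_k$ in place of $\mu_i$, since $BY_k/\kappa_k-Y_k=P_k-HY_k$. The second line of \eqref{e.rec} now reads $E_k-P_k=(I-T)(U_k-P_k)$. Therefore $\|E_k\|\le\gamma\|U_k\|+2\|P_k\|$, which implies
\begin{equation}\label{e.noise}
\|E_k\|^2-\gamma^2\|U_k\|^2\le4\|P_k\|\,\|E_k\|,\qquad0\le k<n .
\end{equation}

The third line of \eqref{e.rec} holds for negative $k$ too. It reads
\[
\alpha F_k=q(W_{k+1}+W_{k-1})-(1+q^2)W_k,\qquad k<n .
\]
We insert this into the definition of $D_k$ and use $(1+q)^2=\alpha(1+\gamma)^2$ and $(1-q)^2=\alpha(1-\gamma)^2g$. The result is
\begin{gather}
D_k=C_1(W_{k+1}+2W_k+W_{k-1})+C_2(W_{k+1}-2W_k+W_{k-1}),\qquad k<n,\label{e.D}\\
C_1=\tfrac14(1-\gamma)^2(H-gI),\qquad C_2=\tfrac14(1+\gamma)^2(I-H).\notag
\end{gather}
On the eigenspaces for $\mu_{i+1},\dots,\mu_m$ this is a Chebyshev recurrence with the defect $D_k$. The next lemma bounds the defect.

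\begin{lemma}\label{l.energy}
Under the assumptions above, for $0\le k<n$,
\[
(1-\gamma)\big(\|E_k\|^2+\|D_{k-1}\|^2\big)\le\theta_0+4\sum_{j=0}^k\|P_j\|\,\|E_j\| .
\]
\end{lemma}

\begin{proof}
The matrices $HC_1$ and $HC_2$ are symmetric. Define
\[
Q_k=(HC_1)[R_k+R_{k-1}]+(HC_2)[R_k-R_{k-1}],\qquad
\mathcal E_k=\|E_k\|^2+\|D_{k-1}\|^2+2\gamma Q_k .
\]
We bound $\mathcal E_k$ first from above and then from below.

With $G_k=H(R_{k+1}-R_{k-1})$, the definitions give
\[
E_k=D_k+\gamma G_k,\qquad U_{k+1}=D_{k-1}+G_k .
\]
The vector $D_k-\gamma D_{k-1}$ is given by \eqref{e.D} with $R$ in place of $W$. Also,
\[
R_{k+1}-R_{k-1}=(R_{k+1}+R_k)-(R_k+R_{k-1})=(R_{k+1}-R_k)+(R_k-R_{k-1}).
\]
Using the first form for the $C_1$ term and the second for the $C_2$ term, we get $(G_k,D_k-\gamma D_{k-1})=Q_{k+1}-Q_k$. Expanding the squares now yields the energy identity
\begin{equation}\label{e.id}
\|E_k\|^2-\gamma^2\|U_{k+1}\|^2=\|D_k\|^2-\gamma^2\|D_{k-1}\|^2+2\gamma(Q_{k+1}-Q_k).
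\end{equation}
It implies $\mathcal E_{k+1}\le\mathcal E_k+\|E_{k+1}\|^2-\gamma^2\|U_{k+1}\|^2$ for $0\le k<n-1$.

To compute the initial value, let $c=1-\gamma q$. Then $R_0=cx$ and $R_{-1}=qcx$, and $(1+q)^2C_1+(1-q)^2C_2=c(q-\gamma)H$. Hence
\[
U_0=c^2Hx,\qquad D_{-1}=c(q-\gamma)Hx,\qquad Q_0=c^3(q-\gamma)\|Hx\|^2 .
\]
Since $\gamma c+q-\gamma=q(1-\gamma^2)$, we obtain from \eqref{e.init} that
\[
\gamma^2\|U_0\|^2+\|D_{-1}\|^2+2\gamma Q_0=c^2q^2(1-\gamma^2)^2\|Hx\|^2\le\theta_0 .
\]
This means $\mathcal E_0\le\theta_0+\|E_0\|^2-\gamma^2\|U_0\|^2$. Summation and \eqref{e.noise} give
\[
\mathcal E_k\le\theta_0+4\sum_{j=0}^k\|P_j\|\,\|E_j\| .
\]

For the lower bound, note that $HC_1$ is positive semidefinite, because $H$ has no eigenvalue in $(0,g)$. The vector $y=(1+\gamma)(R_k-R_{k-1})$ equals $Y_k-(R_{k-1}-\gamma R_k)$, so that
\[
Hy=(E_k-D_{k-1})-(F_k-F_{k-1}).
\]
The vectors $y$, $F_k$, and $F_{k-1}$ belong to $\mathcal W_{k+1}$. By \eqref{e.key},
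\[
Q_k\ge\tfrac14\big(H[y]-\|Hy\|^2\big)\ge-\tfrac14\|E_k-D_{k-1}\|^2\ge-\tfrac12\big(\|E_k\|^2+\|D_{k-1}\|^2\big).
\]
Thus $\mathcal E_k\ge(1-\gamma)\big(\|E_k\|^2+\|D_{k-1}\|^2\big)$.
\end{proof}

It remains to show that the terms $P_j$, which are quadratic in the error, have a small sum.

\begin{proof}[Proof of Lemma \ref{l.rate}]
From \eqref{e.q} and $q>\gamma$ we get $1-q\ge(1-\gamma)\sqrt g$ and $q\ge(1-\sqrt g)/(1+\sqrt g)\ge(1-g)/4$. Together with $g(1-g)\le1/4$ this gives
\begin{equation}\label{e.tau}
\tau\le\tfrac14,\qquad1-\gamma\ge2\sqrt\tau\ge4\tau,\qquad(1-q)^2\ge\tau,\qquad q(1-q)^2\ge\tau/4 .
\end{equation}
Let $t=\big(\theta_0/(1-\gamma)\big)^{1/2}$. Since $\theta_0\le\Delta(x)\le(\tau/10)^{11}$, we have
\begin{equation}\label{e.t}
t\le2\cdot10^{-6}\,\tau^5 .
\end{equation}
Denote by $y^+$ the orthogonal projection of $y$ onto the invariant subspace of $H$ for the eigenvalues in $[g,1]$. Then $H[y]\le\|y^+\|^2$ for all $y$, and $\|x^+\|\le\|Hx\|/g\le t/\tau$ by \eqref{e.init}. Since $Y_j,F_j\in\mathcal W_{j+1}$, inequality \eqref{e.key} gives
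\begin{equation}\label{e.HY}
\|HY_j\|\le\|Y_j^+\|+\|E_j\|,\qquad\|F_j\|\le\|Y_j^+\|+2\|E_j\|,\qquad0\le j<n .
\end{equation}

We prove by induction on $k=0,\dots,n$ that
\begin{equation}\label{e.ind}
\|E_j\|^2+\|D_{j-1}\|^2\le4t^2\qquad\text{for }0\le j<k .
\end{equation}
For $k=0$ there is nothing to prove. Assume \eqref{e.ind} for some $k\le n$.

On the invariant subspace just defined, $C_1$ and $C_2$ are positive semidefinite, and $C=C_1+C_2\ge\frac14(1-\gamma)^2(1-g)I\ge\frac14\tau I$. There the matrix $Z=C^{-1}(C_2-C_1)$ is symmetric with $\|Z\|\le1$, and \eqref{e.D} becomes $W_{j+1}^+=2ZW_j^+-W_{j-1}^++C^{-1}D_j^+$. Let $\chi_j$ be the Chebyshev polynomials of the second kind, with $\chi_{-1}=0$. Then
\[
W_j^+=\big(\chi_j(Z)-q\chi_{j-1}(Z)\big)x^++\sum_{l=0}^{j-1}\chi_{j-1-l}(Z)\,C^{-1}D_l^+ .
\]
Since $|\chi_j|\le j+1$ on $[-1,1]$, we obtain
\begin{equation}\label{e.W}
\|W_j^+\|\le\big(2j+1+4j(j+1)\big)\frac t\tau\le4(j+1)^2\,\frac t\tau,\qquad0\le j<k .
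\end{equation}
For $j<0$ we have $\|W_j^+\|\le t/\tau$. Hence $\|Y_j^+\|\le16(j+1)^2t/\tau$ for $0\le j<k$, and $\|F_j\|\le17(j+1)^2t/\tau$ by \eqref{e.HY}. The third line of \eqref{e.rec} and $\alpha\le4$ now give
\[
\sum_{j=0}^{k-1}\|w_{j+1}-w_j\|\le\frac{\alpha}{1-q^2}\sum_{j=0}^{k-1}q^j\|F_j\|
\le\frac{68\,t}{\tau(1-q)^4}\le\frac{68\,t}{\tau^3}\le\frac12 .
\]
Thus $\frac12\le\|w_j\|\le\frac32$ and $\|Y_j\|\le6q^{-j}$ for $j\le k$. Since $\kappa_j\ge\mu(w_{j-1})$, it follows from \eqref{e.W} that
\begin{equation}\label{e.theta}
\theta_j\le\frac{H[w_{j-1}]}{\|w_{j-1}\|^2}\le64\,j^4q^{2j-2}\,\frac{t^2}{\tau^2},\qquad1\le j\le k .
\end{equation}

Suppose that $k<n$. Using $\theta_0\le t^2$, the bound $\sum_{j\ge1}j^4q^{j-1}\le24/(1-q)^5$, and \eqref{e.tau}, we find
\[
\Theta:=\sum_{j=0}^kq^{-j}\theta_j\le t^2+\frac{1536\,t^2}{\tau^2q(1-q)^5}\le6145\,t^2\tau^{-9/2}.
\]
Let $h=\max_{0\le j\le k}\big(\|E_j\|^2+\|D_{j-1}\|^2\big)^{1/2}$. By $\theta_j\le1/2$ and \eqref{e.HY},
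\[
\|P_j\|\le2\theta_j\big(2\|Y_j\|+\|E_j\|\big)\le2q^{-j}\theta_j(12+h),\qquad0\le j\le k .
\]
Lemma \ref{l.energy} therefore yields $(1-\gamma)h^2\le(1-\gamma)t^2+8\Theta h(12+h)$. If $h>2t$, then division by $h^2$ and \eqref{e.t} give
\[
\tfrac34(1-\gamma)\le8\Theta\,(6/t+1)\le56\,\Theta/t\le\sqrt\tau,
\]
which contradicts \eqref{e.tau}. Hence $h\le2t$, which is \eqref{e.ind} for $k+1$.

The induction is complete, so that \eqref{e.theta} holds for $j=k=n$. Since $\theta_n\le\theta_0<g$, we conclude that
\[
\frac{\Delta(x')}{\Delta(x)}=\frac{\theta_n}{\theta_0}\cdot\frac{g-\theta_0}{g-\theta_n}
\le\frac{64\,n^4q^{2n-2}}{(1-\gamma)\tau^2}\le\frac{16\,n^4}{\tau^3}\,q^{2n-2}.\qedhere
\]
\end{proof}

We can now prove Theorem \ref{t.up}. Neither a cycle nor the momentum iteration decreases the Rayleigh quotient. If $\mu(x')<\mu_i$, then the results of all cycles have Rayleigh quotients in $(\mu_{i+1},\mu_i)$. Applying Lemma \ref{l.cyc} $J$ times gives (a). Under the condition in (b), Lemma \ref{l.rate} applies to the vector that enters the momentum iteration, and \eqref{e.new} follows. \qed

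\section{The worst case: a bidiagonal preconditioner}

We prove Theorem \ref{t.low} by an example in which the eigenvector has the coordinates $1,q,q^2,\dots$, while each application of $T$ reaches only one new coordinate. We first work in the space of real square summable sequences and then pass to matrices.

Let $e_0,e_1,\dots$ be the standard basis, let $Se_j=e_{j+1}$, and let $\mathcal U_k=\spn\{e_0,\dots,e_k\}$. Define
\begin{gather*}
A=I,\qquad T=I-\gamma S,\qquad\Phi=\frac{1-\gamma}2\,T^{-1}(I+S),\qquad b=T^{-1}e_0,\\
B=\mu_{i+1}\Phi\Phi^*+\omega\,bb^*,\qquad\omega=\mu_i\,\frac{(1+\gamma)(1-\gamma q)}{1+q},\qquad v=\sum_{j\ge0}q^je_j .
\end{gather*}
Then $\|I-T\|=\gamma$. The Neumann series for $T^{-1}$ shows that $\|\Phi\|\le1$ and $b=(1,\gamma,\gamma^2,\dots)$.

\begin{lemma}\label{l.ex}
We have $Bv=\mu_iv$, and $0<\mu(z)\le\mu_{i+1}$ for all nonzero $z\perp v$. Moreover,
\begin{equation}\label{e.flag}
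T\,\mathcal U_k+TB\,\mathcal U_k\subset\mathcal U_{k+1},\qquad k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By definition,
\[
TB=\mu_{i+1}\frac{1-\gamma}2(I+S)\Phi^*+\omega\,e_0b^* .
\]
The operator $\Phi^*$ is a power series in $S^*$ and leaves $\mathcal U_k$ invariant. This proves \eqref{e.flag}.

Next, $S^*v=qv$, $Sv=(v-e_0)/q$, and $(b,v)=1/(1-\gamma q)$. From the first of these identities and from \eqref{e.q} we get
\[
\Phi^*v=\frac{(1-\gamma)(1+q)}{2(1-\gamma q)}\,v,\qquad
\frac{\mu_{i+1}}{\mu_i}=1-g=\frac{4(q-\gamma)(1-\gamma q)}{(1-\gamma)^2(1+q)^2}.
\]
Consequently,
\[
\frac{TBv}{\mu_i}=\frac{q-\gamma}q\Big(v-\frac{e_0}{1+q}\Big)+\frac{1+\gamma}{1+q}\,e_0
=\frac{q-\gamma}q\,v+\frac\gamma q\,e_0=Tv,
\]
and $Bv=\mu_iv$ because $T$ is invertible.

On $b^\perp$ the Rayleigh quotient is at most $\mu_{i+1}$. If some $z\perp v$ had $\mu(z)>\mu_{i+1}$, then all nonzero vectors in $\spn\{v,z\}$ would have this property. This is impossible, since that plane contains a nonzero vector orthogonal to $b$. Finally, $\Phi^*$ is injective, because $S^*z=-z$ has no nonzero square summable solution. Hence $\mu(z)>0$ for $z\ne0$.
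\end{proof}

\begin{proof}[Proof of Theorem \ref{t.low}]
For a nonzero $z\in\mathcal U_k$, the angle $\psi$ between $z$ and $v$ satisfies
\[
\sin^2\psi\ge\frac{\dist(v,\mathcal U_k)^2}{\|v\|^2}=q^{2k+2}.
\]
By Lemma \ref{l.ex}, $\mu(z)\le\mu_i\cos^2\psi+\mu_{i+1}\sin^2\psi$. Hence $\mu(z)<\mu_i$ and $\Delta(z)\ge\sin^2\psi\ge q^{2k+2}$.

Let $\delta_k$ be the value of $\Delta$ at a maximizer of the Rayleigh quotient on $\mathcal U_k$. Then $\delta_k\ge q^{2k+2}$, and $\delta_k\to0$, because the truncations of $v$ converge to $v$. There are arbitrarily large $k$ with
\[
\delta_{k+N}\ge\vartheta\,q^{2N}\delta_k .
\]
Otherwise, for some large $k$ and all $l\ge1$, we would have $q^{2(k+lN)+2}\le\delta_{k+lN}\le\vartheta^lq^{2lN}\delta_k$, which fails as $l\to\infty$. Take such a $k$ with $\delta_k$ as small as desired, and let $x$ be a maximizer on $\mathcal U_k$. By \eqref{e.flag}, every solver \eqref{e.class} has $\mathcal K_N\subset\mathcal U_{k+N}$. Thus $\mu(x')<\mu_i$ and $\Delta(x')\ge\delta_{k+N}\ge\vartheta q^{2N}\Delta(x)$.

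To obtain matrices, compress $B$ and $T$ orthogonally to the finite-dimensional space $\mathcal U_{k+N}+B\,\mathcal U_{k+N}+\spn\{v\}$. This preserves \eqref{e.T} and the Rayleigh quotients. It also preserves the vectors $Bz$, $Tz$, and $TBz$ for $z\in\mathcal U_{k+N-1}$, and hence the inclusion $\mathcal K_N\subset\mathcal U_{k+N}$. The compressed $B$ has the eigenvalue $\mu_i$, and its other eigenvalues lie in $(0,\mu_{i+1}]$. Appending the diagonal block $\operatorname{diag}(\mu_1,\dots,\mu_{i-1},\mu_{i+1})$ to $B$, and identity blocks to $A$ and $T$, gives the required eigenvalues and does not affect the iterates.

For the last statement, let $u$ be any vector to which $T$ is applied. Since $\|(I-T)u\|\le\gamma\|u\|$, a multiple $M$ of a Householder reflection or of the identity satisfies $Mu=(I-T)u$ and $\|M\|\le\gamma$; cf.\ \cite{KL}. The matrix $I-M$ is symmetric positive definite, satisfies \eqref{e.T}, and maps $u$ to $Tu$.
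\end{proof}

\section*{Conclusions}

Under the assumption \eqref{e.T} alone, the optimal asymptotic convergence factor of the preconditioned eigensolvers \eqref{e.class} is the number $q$ in \eqref{e.q}, between any two adjacent eigenvalues. Compared with \eqref{e.old}, the number of applications of $T$ per digit of accuracy drops from order $1/\big((1-\gamma)g\big)$ to order $1/\big((1-\gamma)\sqrt g\big)$ for small gaps. We have not optimized the factor $7/8$, the threshold $(\tau/10)^{11}$, or the prefactor in \eqref{e.new}, so that \eqref{e.old} can be the better bound for short runs. We leave open whether the prefactor can be removed, and whether the factor $q$ can be attained without knowledge of $\gamma$ and $g$.

\end{document}
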